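# Lower bounds on the maintenance of tailored embeddings under a memory cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overgrounding with tailoring reuses one ground program across a stream of inputs, and keeps it correct by making it a *tailored embedding* for the current input. When memory is capped, rules have to be discarded and later generated again. We study how well this can be done without knowing future inputs. We count rule insertions and compare with the best offline schedule that holds at most $k$ ground rules. A simple policy that restarts when memory is full is $2k$-competitive for every program. We prove that this guarantee is optimal up to a polylogarithmic factor. For each large $k$ there is a program of one positive rule, with $O(k)$ body atoms, on which every randomized policy has competitive ratio $\Omega(k/\log^5k)$, even if it may hold all ground instances but one. This proof uses exponentially long streams. For one fixed rule with three body atoms and polynomially many shots, we obtain $\Omega(k/\log k)$ for deterministic and $\Omega(k^{1/11})$ for randomized policies. The bounds come from the closure condition of tailored embeddings: without it, twice the memory suffices for ratio 2.

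## 1 Introduction

Stream reasoners and game-playing agents evaluate one logic program many times, each time over new facts. Each evaluation is called a *shot*. An Answer Set Programming (ASP) system grounds the program before solving it, and much of this work can be shared among shots.

Overgrounding (Calimeri et al. 2019) shares it by keeping a ground program that only grows. Ianni, Pacenza and Zangari (2020) combined this idea with simplifications. Their invariant is that the stored program, together with the current facts, is a *tailored embedding*. Roughly, it must contain every ground rule whose positive body consists of current facts and heads of stored rules, unless a simplification applies. This closure allows a grounder to look only for matches that involve something new.

A growing program may outgrow memory. Ianni et al. list the ease of adding caching policies among the advantages of their approach, and leave the discarding of rules under a memory cap as future work. Forgetting commands and annotations have since been implemented (Calimeri et al. 2024a; 2024b), to our knowledge without worst-case guarantees.

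Classical paging suggests what one might hope for. With a cache of size $k$, randomization lowers the competitive ratio from $k$ to $O(\log k)$ (Fiat et al. 1991), and doubling the cache lowers it to 2 (Sleator and Tarjan 1985). We show that neither remedy carries over to tailored embeddings. Our contributions are the following.

*(i)* We formalize forgetting as an online problem, in which memory is the number of stored ground rules and cost is the number of insertions. Standard arguments give a $2k$-competitive policy for all programs.

*(ii)* Our main result is an almost matching lower bound of $\Omega(k/\log^5k)$. It holds for randomized policies with unlimited computing power and any cap $K\ge k$, over a universe of $K+1$ constants. The program is one positive rule with $O(k)$ body atoms, and the streams are exponentially long. By comparison, the known lower bound for online set cover yields $\Omega(\sqrt k)$ here (Section 7).

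*(iii)* For a fixed rule with three body atoms, the same caps and universe, and at most $k^2$ shots, we prove the bounds $\Omega(k/\log k)$ for deterministic and $\Omega(k^{1/11})$ for randomized policies.

All bounds are unconditional and asymptotic, and we have not optimized their constants. After an overview and preliminaries, we define forgetting policies and present the two lower bound constructions. We then discuss related work and open questions. Proofs are in the appendix.

## 2 Forgetting under a memory cap: an overview

Let the constants be $1,\dots,K+1$, where $K\ge3$ is the cap. Consider the program

$$p(Y)\leftarrow e(Y),\ p(1),\ p(2),\ p(3).$$

Write $r_u$ for its instance with $Y=u$. The input $F_1=\{e(1),e(2),p(1),p(2),p(3)\}$ makes the grounder store $r_1$ and $r_2$.

Next comes $F_2=\{e(3),p(3)\}$. The atoms $p(1)$ and $p(2)$ are no longer facts, but they are heads of stored rules. So the grounder must either add $r_3$ or discard one of $r_1,r_2$. In effect, the shot imposes the Horn clause $r_1\wedge r_2\to r_3$ on the content of memory.

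Suppose that $r_3$ is added and that $F_3=\{e(1),\dots,e(K+1)\}$ follows. Keeping $r_1,r_2,r_3$ would require all $K+1$ instances. Hence one of these three rules must go, however large $K$ is. We call a missing rule a *hole*.

In general, shots can force the holes to cover one of many patterns. An offline schedule picks a pattern that will stay useful. An online policy does not know which one this is, but it can hedge, because any union of patterns is also allowed. A lower bound must defeat every amount of hedging at once.

To this end we divide the rules into *layers*. The first layer always has few holes and the last always has many. From one layer to the next, the number of holes grows by at most a constant factor, whichever patterns are combined. So in some layer the holes form a small constant fraction. There they are too many to move cheaply and too few to anticipate the next input.

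## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$. Programs are finite, safe and function-free, and may use disjunction and negation. A rule $r$ has positive body $B^+(r)$ and negative body $B^-(r)$. The set $grnd(P)$ contains all instances of the rules of $P$ over a finite universe $U$.

An input $F$ is a set of facts over $U$, with arbitrary predicates. We assume that $P$ has no facts, since these can be added to each input. For a ground program $G$, $Heads(G)$ is its set of head atoms and $Facts(G)$ its set of facts. A set $A$ is an answer set of $G$ if it is a minimal model of the *reduct*, which consists of the rules of $G$ whose body is true in $A$. $AS(\cdot)$ denotes the set of answer sets.

A *simplified version* $s$ of a ground rule $r$ is obtained by removing zero or more atoms from $B^+(r)$. We write $hom(s)=r$.

**Definition 3.1** [Tailored embedding] (Ianni et al. 2020, Definition 4.2). A set $E$ of simplified versions of rules of $grnd(P)\cup F$ is a *tailored embedding* for $P\cup F$ if each $r\in grnd(P)\cup F$ meets one of these conditions:

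1. $r\in E$, or $B^+(r)\not\subseteq Heads(E)$;
2. $E$ contains a simplified version of $r$ whose removed atoms are in $Facts(E)$;
3. $not\ a\in B^-(r)$ for some $a\in Facts(E)$.

We take simplifications to be well founded, as in Proposition D of that paper. That is, only atoms of $Facts(E)$ are removed, and $Facts(E)$ can be ordered so that each fact is in $F$ or arises from a rule by removing earlier facts. Otherwise $a\leftarrow a$ could be shortened to $a$. Our lower bounds do not depend on this convention.

## 4 Forgetting policies

We first describe which sets of instances can be stored. Let $C(F)$ be the least model of $F$ and of the negation-free rules of $grnd(P)$ that have exactly one head atom.

**Definition 4.1** [Closed set]. A set $G\subseteq grnd(P)$ is *$F$-closed* if it contains every $r\in grnd(P)$ such that $B^+(r)\subseteq Heads(G)\cup F$ and no literal $not\ a\in B^-(r)$ has $a\in C(F)$.

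**Proposition 4.1.** A set $G\subseteq grnd(P)$ is $F$-closed if and only if $G=hom(R)$ for some $R$ such that $R\cup F$ is a tailored embedding for $P\cup F$.

The set $grnd(P)$ is $F$-closed, and so is any intersection of $F$-closed sets. Hence for any collection of inputs there is a least set that is closed for all of them.

**Definition 4.2** [Schedules and policies]. A *schedule with cap $k$* for a stream $\mathbf F=F_1,\dots,F_m$ is a sequence $G_1,\dots,G_m$ in which each $G_i$ is $F_i$-closed and has at most $k$ rules. Its *cost* is $\sum_i|G_i\setminus G_{i-1}|$, where $G_0=\emptyset$. If such a schedule exists, the stream is *$k$-feasible*, and $OPT_k(\mathbf F)$ is the least cost of one.

A *policy with cap $K\ge k$* produces a schedule with cap $K$ for each $k$-feasible stream. It chooses $G_i$ from $F_1,\dots,F_i$ and, if it is randomized, from private random bits. It is *$c$-competitive against cap $k$* if there is a number $b$ such that its expected cost on every $k$-feasible stream $\mathbf F$ is at most $c\cdot OPT_k(\mathbf F)+b$.

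The policy and $b$ may depend on $P$, $U$, $k$ and $K$. Simplifying, desimplifying, discarding and all other computation are free, and so is remembering past inputs. An insertion counts whether the rule is generated anew or restored from a side store. Our lower bounds thus apply to every way of adding forgetting to overgrounding that preserves the tailored embedding invariant.

The policy RESTART works in phases. It holds the least set that is closed for all inputs of the current phase. If including a new input would make this set larger than $k$, that input begins a new phase.

**Theorem 4.1** [Upper bound]. For every program, RESTART has cap $k$ and is $2k$-competitive against cap $k$.

The next statement locates the source of the difficulty. If closure is waived, the problem behaves like paging.

**Proposition 4.2** [Waiving closure]. If $G\subseteq grnd(P)$ contains an $F$-closed set, then $AS(G\cup F)=AS(P\cup F)$. On each $k$-feasible stream $\mathbf F$, such sets $G$ can be maintained online with at most $2k$ rules and at most $2\,OPT_k(\mathbf F)+2k$ insertions.

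## 5 A nearly linear lower bound

Let $P_n$ be the program

$$p(Y)\leftarrow e(Y),\ p(1),\ \dots,\ p(n).$$

**Theorem 5.1** [Main lower bound]. There is a constant $\varepsilon>0$ such that, for every sufficiently large $k$, some $n\le k$ has the following property. Let $K\ge k$ and $U=[K+1]$. If a randomized policy for $P_n$ with cap $K$ is $c$-competitive against cap $k$, then

$$c\ \ge\ \varepsilon\,\frac{k}{\log^5k}.$$

Here $grnd(P_n)=\{r_1,\dots,r_{K+1}\}$, where $r_u$ has head $p(u)$. So the policy has room for all instances but one. A *hole* of $G$ is an $x\in[n]$ with $r_x\notin G$.

**Keys.** Patterns of holes are assembled from sets called keys. A key is indexed by a *mask* $m$ and a *value* $v$. Different keys are mostly disjoint, except that all keys with one mask lie in a common region, whose size is set by a parameter $d$.

**Lemma 5.1** [Keys]. Let $s,d,g$ be positive integers, and let $M,V$ be finite sets with $|M||V|\le2^{s-2}$. For $\Gamma\subseteq M\times V$, let $\Gamma_m$ be the set of its pairs with mask $m\in M$, and define the *weight*

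$$w(\Gamma)=s\cdot\min\Big\{g,\ \sum_{m\in M}\min\{d,|\Gamma_m|\}\Big\}.$$

There is a map $\kappa$ from $M\times V$ to the $s$-element subsets of $X=[s]\times[512g]$ such that, for every $\Gamma$:

(a) $\big|\bigcup_{\gamma\in\Gamma}\kappa(\gamma)\big|\le512\,w(\Gamma)$;

(b) if $Z$ contains at least half of $\kappa(\gamma)$ for each $\gamma\in\Gamma$, then $|Z|\ge w(\Gamma)/4$.

**Layers.** Fix an integer $h\ge13$ and an alphabet $\Sigma$ of size $2^h$. Put $s_j=4h2^j$ and $N=4h2^h$. For $0\le j<h$ and $0\le i\le h-j$, *layer* $(j,i)$ is a copy of the set $X$ of Lemma 5.1, with key map $\kappa_{j,i}$, for

$$M=\Sigma^{2^j},\quad V=\Sigma^{2^{j+1}},\quad s=s_j,\quad d=2^i,\quad g=2^{h-j}.$$

The lemma applies because $|M||V|=2^{3h2^j}\le2^{s_j-2}$. In every layer $sg=N$, so each has $512N$ elements. There are $h(h+3)/2\le h^2$ layers, which we order lexicographically. We identify their disjoint union with $[n]$, so that $n=\Theta(h^32^h)$.

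**Patterns.** Let $T$ be a multiple of $2^h$. For $y\in\Sigma^T$ and $j\le h$, cut $y$ into consecutive blocks of length $2^j$, and let $y[j,t]$ be the block that contains position $t$. The *pattern* of $y$ at round $t$ has one key in each layer:

$$pat_t(y)=\bigcup_{(j,i)}\kappa_{j,i}\big(y[j,t],\ y[j+1,t]\big).$$

Thus the value used at level $j$ is the mask used at level $j+1$.

A word $z\in\Sigma^T$ is drawn uniformly at random. A *guess* at round $t$ is any $y\in\Sigma^T$ that agrees with $z$ in the first $t$ positions. A set is *legal* at round $t$ if it is the union of $pat_t(y)$ over a nonempty set of guesses.

**Proposition 5.1** [Movement]. For each $t\in[T]$, let $A_t$ be legal at round $t$ and determined by $z_1,\dots,z_t$. Then $\mathbb E\,|A_t\triangle A_{t+1}|\ge2^{-27}N$ for all $t<T$.

**The stream.** For $S\subseteq[n]$ and $x\in[n]$, define

$$F(S,x)=\{e(x)\}\cup\{p(u):u\in[n]\setminus S\},\qquad F_{all}=\{e(u):u\in U\}.$$

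Call $(S,x)$ *valid* at round $t$ if, for every guess $y$ with $x\in pat_t(y)$, the set $pat_t(y)$ meets $S$. A *pass* of round $t$ lists $F_{all}$ and the inputs $F(S,x)$ for all valid pairs, in a fixed order. The stream consists of rounds $1,\dots,T$, each made of $n$ passes. The shots of round $t$ depend only on $z_1,\dots,z_t$.

**Proposition 5.2** [Forcing]. If a schedule with cap $K$ has the same set of holes after every shot of some pass of round $t$, then this set is legal at round $t$.

**Proposition 5.3** [Offline cost]. For every $z$, the stream has a schedule with cap $n$ and cost at most $n+4h^3T$.

Together, these propositions show that a policy pays $\Omega(h2^h)$ per round, while $O(h^3)$ suffices offline. The offline schedule uses no simplifications, so the theorem also holds for the plain embeddings of Calimeri et al. (2019).

## 6 Lower bounds for a fixed program

The rule of $P_n$ grows with $k$, and a pass has exponentially many shots. A polynomial gap remains without these two features. Let $P_*$ be the program

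$$p(Z)\leftarrow e(X,Y,Z),\ p(X),\ p(Y).$$

**Theorem 6.1** [Fixed program]. Let $k$ be sufficiently large, $K\ge k$ and $U=[K+1]$. Suppose that a policy for $P_*$ with cap $K$ is $c$-competitive against cap $k$. Then:

(a) $c=\Omega(k/\log k)$ if the policy is deterministic;

(b) $c=\Omega(k^{1/11})$ if it is randomized.

The implied constants are absolute. In both cases, the stated ratio between expected cost and $OPT_k$ is already reached on a stream of at most $k^2$ shots.

**Networks.** A *network* consists of a set of constants called *nodes* and a set of triples of nodes called *gates*. Let $\top$ be one more constant, and let $r(x,y,u)$ be the instance of $P_*$ with $(X,Y,Z)=(x,y,u)$.

A node $u$ is a *hole* of $G$ if $p(u)\notin Heads(G)$. A set $A$ of nodes is *admissible* if every gate $(x,y,u)$ with $u\in A$ has $x\in A$ or $y\in A$. Unions of admissible sets are admissible. For a node $v$ and a set $S$ of nodes, define

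$$probe(v)=\{e(x,y,u):(x,y,u)\text{ is a gate}\}\cup\{e(v,v,u):u\in U\},$$

$$call(S)=\{p(\top)\}\cup\{e(\top,\top,u):u\in S\}.$$

Let $G^*$ consist of $r(x,y,u)$ for all gates and $r(\top,\top,u)$ for all nodes. Let $G^*-A$ be obtained from $G^*$ by deleting the rules with head $p(u)$, for $u\in A$.

**Proposition 6.1.** (a) If $probe(v)\subseteq F$, $G$ is $F$-closed, $|G|\le K$ and $F$ has no fact $p(u)$ with $u$ a node, then the holes of $G$ form an admissible set containing $v$.

(b) If $A$ is admissible, $v\in A$ and $S\cap A=\emptyset$, then $G^*-A$ is closed for every subset of $probe(v)\cup call(S)$. Also, $G^*$ is closed for every input $call(S)$.

For part (a) of the theorem, the network is a binary tree. For part (b), it encodes a random word by repeatedly turning two symbols into 64. The word is disclosed one symbol per shot. An offline schedule needs the holes of a single encoding, whereas a policy must keep opening new ones.

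## 7 Related work

Forgetting for overgrounded programs is studied by Calimeri et al. (2024a) and is available in Incremental-DLV2 (Calimeri et al. 2024b). There, a command drops all stored rules, and annotations drop selected rules or predicates at each shot. Our results limit what an automatic choice of rules can guarantee while the stored program remains a tailored embedding.

Theorem 4.1, the cost bound in Proposition 4.2 and Theorem 6.1(a) adapt classical paging arguments (Sleator and Tarjan 1985). Dallot et al. (2024) require the cache to be closed under the edges of a fixed acyclic graph, and obtain a randomized $O(\log k)$ ratio. In our setting an implication may have several premises, and the implications change with the input. In non-linear paging (Doron-Arad and Naor 2024), the feasible caches form a fixed family closed under subsets. Chrobak et al. (2023) prove a randomized $\Omega(k)$ bound for paging with heterogeneous slots, where the deterministic ratio is exponential. For tailored embeddings, the deterministic and randomized worst cases almost coincide.

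The closest techniques are those of Doron-Arad and Naor (2026), who prove a randomized $\Omega(\sqrt m)$ bound for online set cover with $m$ sets; see also Levin (2026). That bound transfers to our problem. Buying a set corresponds to opening a hole, an element is a shot that overflows memory unless a suitable hole exists, and a final shot requests all rules again. This gives $\Omega(\sqrt k)$. It cannot give much more, because online set cover has an $O(\sqrt m\log m)$-competitive randomized algorithm (Korman 2004).

We share three ingredients with these proofs: a randomly shrinking family of candidates, random sets with large unions, and batches of requests that force membership in a family. Proposition 5.2 is also a form of the classical fact that intersection-closed families are definable by Horn clauses. The new ingredient is the chain of layers, which takes the bound from a square root to nearly linear.

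Theorem 6.1(b) composes lossless expanders, a standard tool (see Capalbo et al. 2002). Hoppenworth et al. (2026) similarly disclose the values of a random polynomial to prove lower bounds for online directed Steiner network. Both of our randomized bounds use the averaging principle of Yao (1977).

## 8 Conclusions

In the worst case over programs, no forgetting policy that maintains tailored embeddings improves on the ratio of RESTART by more than a factor $O(\log^5k)$, even with randomization and more memory. Substantially better general guarantees require a restriction on programs or streams, or a weaker invariant. Proposition 4.2 gives one such invariant, although it counts only insertions and ignores the work of finding the required instances.

Two gaps remain. We do not know whether a logarithmic loss in Theorem 5.1 is necessary. For the fixed program $P_*$, the optimal randomized ratio lies between $\Omega(k^{1/11})$ and $2k$.

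## Appendix A Proofs

Statements that occur only here are labelled with letters. Since a schedule starts from the empty set, it makes at most as many deletions as insertions.

### Proof of Proposition 4.1

Let $E=R\cup F$ be a tailored embedding and $G=hom(R)$. Then $Heads(E)=Heads(G)\cup F$, and well-foundedness gives $Facts(E)\subseteq C(F)$. Let $r$ meet the premises of Definition 4.1. Then $B^+(r)\subseteq Heads(E)$, and condition 3 fails for $r$. So $E$ contains $r$ or a simplified version of it. As $P$ has no facts, $r\in G$. For positive programs condition 3 never applies, and well-foundedness is not needed.

Conversely, let $G$ be $F$-closed. List $C(F)\setminus F$ as $a_1,a_2,\dots$ so that $a_i$ is the only head atom of a negation-free instance $\rho_i$ with body in $F\cup\{a_1,\dots,a_{i-1}\}$. By induction, every $\rho_i$ is in $G$. Obtain $R$ from $G$ by shortening each $\rho_i$ to the fact $a_i$. These simplifications are well founded, and $Facts(R\cup F)=C(F)$. Rules of $G\cup F$ meet condition 1 or 2. All other rules meet condition 1 or 3, since $G$ is closed. ∎

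### Proof of Theorem 4.1

On a $k$-feasible stream, the least closed set of each single input has at most $k$ rules. So RESTART respects the cap. Its set only grows during a phase, and each phase therefore costs at most $k$.

Let consecutive phases begin at shots $a$ and $a'$. No set of at most $k$ rules is closed for all of $F_a,\dots,F_{a'}$. So an optimal schedule inserts or deletes a rule at some shot in $(a,a']$. These intervals are disjoint. Hence there are at most $2\,OPT_k+1$ phases, and the cost is at most $2k\,OPT_k+k$. ∎

### Proof of Proposition 4.2

Let $G'\subseteq G$ be $F$-closed, and put $W=Heads(G')\cup F$. The set $G'$ contains the rules $\rho_i$ above, so every model of $G'\cup F$ contains $C(F)$.

Let $A$ be an answer set of $G\cup F$ or of $G'\cup F$. Then $C(F)\subseteq A$. Consider a rule of $G$ that is in the reduct and has its body true in $A\cap W$. By closure it belongs to $G'$, so its head lies in $W$. Since $A$ satisfies this head, so does $A\cap W$. Thus $A\cap W$ is a model of the reduct, and minimality gives $A\subseteq W$.

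If $C(F)\subseteq A\subseteq W$, no rule of $G\setminus G'$ has its body true in $A$, so the two reducts coincide. Hence $AS(G\cup F)=AS(G'\cup F)$. The same holds with $grnd(P)$ in place of $G$, which proves the first claim.

For the second claim, let $M_i$ be the least $F_i$-closed set. Hold the union of the sets $M_i$ of the current phase, and begin a new phase when it would exceed $2k$ rules. Each phase costs at most $2k$. A schedule with cap $k$ contains $M_i$ at shot $i$. If consecutive phases begin at $a$ and $a'$, then $|M_a\cup\dots\cup M_{a'}|>2k$, so the schedule inserts more than $k$ rules in $(a,a']$. There are therefore at most $OPT_k/k+1$ phases. ∎

### Proof of Lemma 5.1

For $x\in[s]$, $m\in M$, $v\in V$ and $a\in[512d]$, choose $\psi(x,m,v)\in[512d]$ and $\varphi(x,m,a)\in[512g]$ uniformly and independently. Put

$$\kappa(m,v)=\big\{\big(x,\ \varphi(x,m,\psi(x,m,v))\big):x\in[s]\big\}.$$

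For fixed $x$ and $m$, the keys of $\Gamma_m$ contribute at most $\min\{512d,|\Gamma_m|\}$ elements with first coordinate $x$. Also $|X|=512sg$. So (a) holds for every outcome.

Call $\Gamma$ *thin* if $|\Gamma|\le g$ and $|\Gamma_m|\le d$ for all $m$. Fix a thin set of size $u\ge1$. List the $su$ elements of its keys one at a time, exposing $\psi$ and then $\varphi$ for each. An entry is a *repeat* if it equals an earlier entry.

Consider the entry for $(m,v)$ and $x$, conditioned on everything exposed so far. With probability at most $d/(512d)$, its $\psi$-value equals that of an earlier entry with the same $x$ and $m$. Otherwise $\varphi$ is evaluated at a new argument, and gives a repeat with probability at most $g/(512g)$. So each entry is a repeat with conditional probability at most $2^{-8}$.

By a union bound over sets of positions, at least $su/4$ repeats occur with probability at most $2^{su}\cdot2^{-8su/4}=2^{-su}$. There are at most $2^{(s-2)u}$ thin sets of size $u$, and $\sum_{u\ge1}4^{-u}<1$. We can thus fix an outcome in which every thin set of any size $u\ge1$ has fewer than $su/4$ repeats.

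Every nonempty $\Gamma$ has a thin subset of size $u=w(\Gamma)/s$. A set $Z$ as in (b) contains at least $su/2$ entries of the list of this subset. More than $su/4$ of them are not repeats, and these are distinct. Hence $|Z|\ge w(\Gamma)/4$. ∎

### Proof of Proposition 5.1

Condition on $z_1,\dots,z_t$, and fix a nonempty set of guesses whose patterns have union $A_t$. Let $\Gamma^j$ be the set of pairs $(y[j,t],y[j+1,t])$ for these guesses $y$. Let $w_{j,i}$ be the weight of $\Gamma^j$ in layer $(j,i)$.

*The weight at most doubles from one layer to the next.* Doubling $d$ gives $w_{j,i+1}\le2w_{j,i}$. In layer $(j,h-j)$ we have $d=g$, so

$$w_{j,h-j}=\min\{N,\ s_j|\Gamma^j|\}.$$

In layer $(j+1,0)$ we have $d=1$, so the sum in the weight counts masks. The masks of $\Gamma^{j+1}$ are the values of $\Gamma^j$. Hence

$$w_{j+1,0}\le\min\{N,\ 2s_j|\Gamma^j|\}\le2w_{j,h-j}.$$

*Some layer has intermediate weight.* Put $\theta=2^{-13}N$. All pairs of $\Gamma^0$ have the mask $z_t$, so $w_{0,0}=s_0\le\theta$. The last layer has weight at least $s_{h-1}=N/2$. Therefore the first layer $(j,i)$ with $w_{j,i}\ge\theta$ has $w_{j,i}\le2\theta$. Let $Z$ be the part of $A_t$ in this layer. Lemma 5.1 gives

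$$2^{-15}N\le|Z|\le N/8.$$

From now on, keys and weights refer to this layer.

*The next letter is likely to be unexpected.* Let $\Gamma_Z$ consist of all pairs in $M\times V$ that have at least half of their key in $Z$. By Lemma 5.1(b), $w(\Gamma_Z)\le4|Z|\le N/2$. This is less than $s_jg=N$, so the outer minimum in $w(\Gamma_Z)$ is attained by the sum. Hence $\Gamma_Z$ has at most $N/(2s_j)\le2^{h-1}$ distinct masks.

Let $\ell=(t\bmod2^j)+1$, the index of position $t+1$ within its block. These masks have at most $2^{h-1}$ different letters at index $\ell$. The letter $z_{t+1}$ is uniform in $\Sigma$, so with probability at least $1/2$ it is none of them. Assume that this happens.

*An unexpected letter moves many holes.* Let $Z'$ be the part of $A_{t+1}$ in the layer. It is the union of the keys of a set $\Gamma'$ of pairs whose masks have $z_{t+1}$ at index $\ell$. No such pair is in $\Gamma_Z$. So $Z'\setminus Z$ contains at least half of each of these keys, and Lemma 5.1 gives

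$$|Z'\setminus Z|\ \ge\ w(\Gamma')/4\ \ge\ 2^{-11}|Z'|.$$

Consequently $|Z|\le|Z\setminus Z'|+|Z'|\le2^{11}|Z\triangle Z'|$. So with probability at least $1/2$ we have $|A_t\triangle A_{t+1}|\ge2^{-26}N$. ∎

### Proof of Proposition 5.2

Let $A$ be the common set of holes. If $A$ were empty, closure for $F_{all}$ would require all $K+1$ instances. So $A\ne\emptyset$.

Let $x\in A$ and $S=[n]\setminus A$. Under the input $F(S,x)$, each body atom of $r_x$ is an input fact or the head of a stored rule. If this input occurred in the pass, $x$ could not be a hole. So $(S,x)$ is not valid, which means that some guess $y$ has $x\in pat_t(y)\subseteq A$. As this holds for each $x\in A$, the set $A$ is legal. ∎

### Proof of Proposition 5.3

Throughout round $t$, hold $\{r_x:x\in[n]\setminus pat_t(z)\}$. This set is closed for $F_{all}$ because it has a hole. Under $F(S,x)$, only $r_x$ can be required, and only if $S\cap pat_t(z)=\emptyset$. Since $(S,x)$ is valid and $z$ is a guess, this implies $x\notin pat_t(z)$. So $r_x$ is held.

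The first round costs at most $n$. The key in layer $(j,i)$ can change between rounds $t$ and $t+1$ only if $2^j$ divides $t$, and a change costs at most $s_j$. Each of the at most $h^2$ layers thus contributes at most $s_jT/2^j=4hT$. ∎

### Proof of Theorem 5.1

Take the largest $h$ with $n\le k$. Then $k=\Theta(h^32^h)$ and $h=\Theta(\log k)$. By Proposition 5.3, the streams are $k$-feasible.

Fix the random bits of the policy. Let $\mu$ be the number of its insertions and deletions of $r_1,\dots,r_n$. This is at most twice its cost.

Call a round *steady* if one of its passes is as in Proposition 5.2. For a steady round $t$, let $A_t$ be the set of holes in the first such pass. For any other round, let $A_t$ be the union of the patterns of all guesses. In both cases $A_t$ is legal and determined by $z_1,\dots,z_t$.

An unsteady round has a change of holes in each of its $n$ passes, so there are at most $\mu/n$ unsteady rounds. In $\sum_{t<T}|A_t\triangle A_{t+1}|$, the terms that involve an unsteady round therefore total at most $2(\mu/n)\cdot n=2\mu$. The other terms total at most $\mu$, by the triangle inequality. So the sum is at most six times the cost.

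By Proposition 5.1, the expected cost over $z$ is at least $2^{-30}N(T-1)$. This remains true after averaging over the random bits. If the policy is $c$-competitive, Proposition 5.3 yields

$$2^{-30}N(T-1)\le c\,(n+4h^3T)+b.$$

Letting $T$ grow gives $c\ge2^{h-30}/h^2=\Omega(k/\log^5k)$. ∎

### Proof of Proposition 6.1

(a) If $v$ were not a hole, all $K+1$ rules $r(v,v,u)$ would be required. If $(x,y,u)$ is a gate and neither $x$ nor $y$ is a hole, then $r(x,y,u)\in G$, so $u$ is not a hole.

(b) Only instances whose $e$-atom is in the input can be required. No instance $r(v,v,u)$ is required, because $v$ is a hole. The instance of a gate $(x,y,u)$ is required only if $x,y\notin A$. Then $u\notin A$, and the instance is held. The instances $r(\top,\top,u)$ with $u\in S$ are held because $S\cap A=\emptyset$. Finally, $G^*$ holds every instance whose $e$-atom occurs in a call. ∎

### Proof of Theorem 6.1(a)

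Let $m$ be the largest power of two with $3m\le k$. Take a complete binary tree with $m$ leaves, and a gate $(x,y,u)$ for each inner node $u$ with children $x,y$. Then $|G^*|\le k$. Each shot has the form $probe(\text{root})\cup call(\{\ell\})$ for a leaf $\ell$.

Offline, cut any such stream into groups of $m-1$ shots. In each group some leaf is not called. Hold $G^*-A$, where $A$ is the path from the root to that leaf. By Proposition 6.1(b) this is a schedule with cap $k$. On $T\ge k^2$ shots it costs $O(k+(T/k)\log k)=O((T/k)\log k)$.

By Proposition 6.1(a), the policy has a hole at some leaf after every shot, and the same is true initially. Call such a leaf $\ell$ in the next shot. The policy must insert $r(\top,\top,\ell)$, so it pays at least $T$ in total. The ratio is $\Omega(k/\log k)$ for every $T\ge k^2$. ∎

### Proof of Theorem 6.1(b)

Let $D\ge2$ be even, $L=2^D$ and $q=2^{17}L^{3/2}$.

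**Lemma A.** There are maps $f_1,\dots,f_{64}:[q]^2\to[q]$ such that $\sum_j|f_j(Y)|\ge58|Y|$ for every $Y\subseteq[q]^2$ with $|Y|\le L$.

*Proof.* Choose the maps uniformly at random, and expose their $64u$ values on a set $Y$ of size $u\le L$. Each value repeats an earlier value of the same map with conditional probability at most $L/q$. So at least $6u$ repeats occur with probability at most $2^{64u}(L/q)^{6u}$. There are at most $q^{2u}$ such sets, and $2^{64}L^6/q^4=1/16$. The total failure probability is at most $\sum_{u\ge1}16^{-u}<1$. ∎

*The network.* A *cell* of depth $d\in\{0,\dots,D\}$ is a pair $(\sigma,i)$ with $\sigma\in[64]^d$ and $i\in[2^{D-d}]$. It has a *label node* $\langle\sigma,i,a\rangle$ for each $a\in[q]$. The cells of depth 0 are $(\epsilon,1),\dots,(\epsilon,L)$, where $\epsilon$ is the empty word.

For $d<D$, the cells $(\sigma,2i-1)$ and $(\sigma,2i)$ share the *pair nodes* $\langle\sigma,i,a,b\rangle$, for $a,b\in[q]$. The gates are as follows.

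- The node $\langle\sigma,2i-1,a\rangle$ is the root of a complete binary tree with leaves $\langle\sigma,i,a,b\rangle$, $b\in[q]$. Likewise, $\langle\sigma,2i,b\rangle$ is the root of one with leaves $\langle\sigma,i,a,b\rangle$, $a\in[q]$. The other nodes of these trees are new. Each non-leaf $u$ with children $x,y$ gives a gate $(x,y,u)$.
- For each pair node $u=\langle\sigma,i,a,b\rangle$ and each $j\in[64]$, there is a gate $(x,x,u)$ with $x=\langle\sigma j,i,f_j(a,b)\rangle$.

There are $\Theta(64^D)$ cells, and $|G^*|=\Theta(64^Dq^2)=\Theta(2^{9D})$. Take the largest even $D$ with $|G^*|\le k$, so that $k=\Theta(2^{9D})$.

**Lemma B.** If an admissible set contains $u\le L$ label nodes of a cell $(\sigma,i)$ of depth $d$, then it contains at least $58^{D-d}u$ label nodes in cells of depth $D$ whose word extends $\sigma$.

*Proof.* We use induction on $D-d$, the case $d=D$ being trivial. Following the trees downwards gives $u$ distinct pair nodes in the set, one for each label. Let $Y$ be the set of their pairs. For each $j$, the set contains the label nodes of cell $(\sigma j,\lceil i/2\rceil)$ for all labels in $f_j(Y)$, and $|f_j(Y)|\le L$. Apply the induction hypothesis to these cells. The nodes obtained for different $j$ are distinct, and Lemma A completes the count. ∎

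*The stream.* It consists of independent *epochs*. In each, draw $z\in[q]^L$ uniformly, present $probe(\langle\epsilon,t,z_t\rangle)$ for $t=1,\dots,L$, and then call all nodes.

*Offline cost.* Give cell $(\epsilon,t)$ the label $z_t$. If $(\sigma,2i-1)$ and $(\sigma,2i)$ have labels $a$ and $b$, give $(\sigma j,i)$ the label $f_j(a,b)$. Let $A(z)$ consist of these label nodes, the corresponding pair nodes, and the tree paths joining them. This set is admissible, contains all probed nodes, and has size $O(D\,64^D)$.

By Proposition 6.1(b), one may hold $G^*-A(z)$ during the probes and $G^*$ at the call. Each node is the head of at most 65 rules of $G^*$. So the cost is at most $k$ initially, plus $O(D\,64^D)$ per epoch.

*Online cost.* Fix the random bits of the policy and all earlier epochs. Let $A_t$ be the union of the sets of holes after the first $t$ probes of the current epoch, with $A_0=\emptyset$. For each $u\in A_L$, the rule $r(\top,\top,u)$ is missing after some probe and present after the call. So the epoch costs at least $|A_L|$.

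Put $\Delta=58^D/2$. Call $a\in[q]$ *cheap* at step $t$ if some admissible set contains $\langle\epsilon,t,a\rangle$ and has fewer than $\Delta$ nodes outside $A_{t-1}$. This depends only on $z_1,\dots,z_{t-1}$.

Suppose that $L$ labels are cheap, and take the union of one such set for each. By Lemma B it has at least $2L\Delta$ nodes, and fewer than $L\Delta$ of them lie outside $A_{t-1}$. Hence $|A_{t-1}|\ge L\Delta$.

Call step $t$ *good* if $|A_{t-1}|\ge L\Delta$ or $z_t$ is not cheap. By the preceding paragraph, each step is good with probability at least $1-L/q\ge1/2$. If $z_t$ is not cheap, Proposition 6.1(a) gives $|A_t|\ge|A_{t-1}|+\Delta$. If $|A_{t-1}|\ge L\Delta$ for some $t$, then $|A_L|\ge L\Delta$. So $|A_L|$ is always at least $\Delta$ times the number of good steps, and

$$\mathbb E\,|A_L|\ \ge\ L\Delta/2\ =\ 116^D/4.$$

*The ratio.* Average over the random bits. For any number of epochs that is at least $k$, some stream has a ratio of expected cost to $OPT_k$ of

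$$\Omega\big((29/16)^D/D\big)=\Omega(k^{1/11}),$$

because $(29/16)^{11}>2^9$. Letting the number of epochs grow removes the additive constant $b$. Exactly $k$ epochs take $k(L+1)\le k^2$ shots. ∎
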